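\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}

\title{Which Quantum R\'enyi Divergences Classicalize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest expectation of an observable over a divergence ball around a
faithful quantum state \emph{classicalizes} if, at all radii at once, it
equals the classical worst case for one probability measure on the spectral
interval of the observable. Rey-Bellet proved this for the sandwiched R\'enyi
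divergences of order $\alpha\ge\frac12$ and left open the $\alpha$-$z$,
measured and hockey-stick families. We determine exactly which R\'enyi
divergences of finite positive order in these three families classicalize in
every finite dimension. For $\alpha\ne1$ and $0<z\le\infty$, the
$\alpha$-$z$ divergence does so if and only if $z=\alpha\ge\frac12$ or it is
the Petz divergence of order $\frac12$, whose measure is explicit. On qubits
there is exactly one further case, the Petz divergence of order $2$, which
fails in dimension three. The measured divergence classicalizes exactly for
$\alpha\le\frac12$, although at every finite order its value equals that of
the Born measure for small radii. The hockey-stick divergence classicalizes
exactly for $\alpha=1$. We also treat balls with the reference state in the
first argument: for orders $\beta>1$ and $z\ge\beta-1$ they classicalize
exactly on the line $z=\beta-1$, and for the relative entropy they do not.
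\end{abstract}

\section{Introduction}

For which quantum divergences is robust optimization a classical problem?
Given a faithful state $\sigma$ on $\mathbb C^n$, an observable $L$ and a
divergence $\mathcal D$, the value of the distributionally robust
optimization (DRO) problem is
\[
V(q)=\sup\{\tr L\rho:\ \mathcal D(\rho\|\sigma)\le q\}.
\]
The classicalization theorem of Rey-Bellet \cite[Thm.~4.1]{RB} concerns the
sandwiched R\'enyi divergence of order $\alpha\in[\frac12,\infty]$. It
provides a probability measure $\omega$ on
$[\lambda_{\min}(L),\lambda_{\max}(L)]$ whose classical DRO value of order
$\alpha$ equals $V(q)$ for every $q\ge0$. Moment bounds for real random
variables then apply to the quantum problem. Section~7 of \cite{RB} asks
whether the Petz, $\alpha$-$z$ and measured divergences behave in the same
way, and also leaves open the hockey-stick divergences.

Our main result, Theorem~\ref{thm:main}, replaces the classicalization
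theorem by a necessary and sufficient condition on the whole $\alpha$-$z$
family. For $\alpha\in(0,\infty)\setminus\{1\}$ and $z\in(0,\infty]$,
\[
D_{\alpha,z}\text{ classicalizes in every dimension}
\iff z=\alpha\ge\tfrac12\ \text{ or }\ (\alpha,z)=(\tfrac12,1).
\]
Neither convexity nor data processing is assumed. At the new point
$(\frac12,1)$ the measure is carried by the midpoints of pairs of
eigenvalues of $L$. All other parameters fail on qubits, except
$(\alpha,z)=(2,1)$, which classicalizes on qubits and fails on a qutrit.

A second family of positive cases appears when the reference state is put in
the first argument, as in likelihood-ratio confidence regions. For $\beta>1$
and $z\ge\beta-1$, the balls $\{\rho:D_{\beta,z}(\sigma\|\rho)\le q\}$
classicalize if and only if $z=\beta-1$ (Theorem~\ref{thm:reverse}). Thus the
Petz divergence of order $2$ does classicalize in every dimension once its
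arguments are exchanged. The relative entropy loses the property under the
same exchange.

Among finite positive orders, the measured R\'enyi divergence classicalizes
exactly for $\alpha\le\frac12$. At each such finite order, whether or not it
classicalizes, its value agrees with the classical value of the Born measure
on an initial interval of budgets (Theorem~\ref{thm:measured}). The
hockey-stick R\'enyi divergence of finite positive order classicalizes only
at $\alpha=1$, where it is the relative entropy (Theorem~\ref{thm:hockey}).

The main tool for the negative results is a second-order expansion around a
commuting qubit pair. The mass that a classicalizing measure moves into the
interior of the spectral interval has, after rescaling, a positive limit,
and we compute the transform of that limit in closed form. Positivity then
constrains $(\alpha,z)$. Nearly pure reference states exclude the parameters
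that remain.

\textbf{Related work.} The positive result on the line $z=\alpha\ge\frac12$
is that of \cite{RB}, and we use it without reproving it. It rests on
Hein\"avaara's tracial joint spectral measure \cite{Hei}, on Stahl's theorem
\cite{Sta} and on the Stieltjes representation of \cite{RBnote}. The last
paper also shows that the representing measure on this line is not positive
for $\alpha<\frac12$ and noncommuting pairs. Hein\"avaara's measure has been
applied to relative entropies in \cite{Sch} and extended to finite von Neumann
algebras in \cite{PRT}. The positive half of Theorem~\ref{thm:reverse} adapts
the push-forward argument of \cite{RB} to exponents below one. Convex duals
of quantum fidelities, and the Lyapunov operators that occur in them, were
studied by Matsumoto \cite{Mat}. Our treatment of measured divergences starts
from the variational formulas of Berta, Fawzi and Tomamichel \cite{BFT}, of
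which the case $\alpha\le\frac12$ is a short consequence; see \cite{CL} for
the Legendre transform at $\alpha=1$. The hockey-stick divergences are those
of Frenkel \cite{Fre} and of Hirche and Tomamichel \cite{HT}.

Section~\ref{sec:framework} reduces classicalization to a transform identity.
Section~\ref{sec:az} states the classification and constructs the new
measures, and Section~\ref{sec:obstructions} excludes the other parameters.
Section~\ref{sec:other} treats the measured and hockey-stick families.
Remaining questions are in Section~\ref{sec:discussion}, and a standard
duality argument is deferred to Appendix~A.

\section*{Notation}

$\sigma>0$: the reference state on $\mathbb C^n$. $L=L^*$: the observable, with
eigenvalues $l_1\le\dots\le l_n$ and eigenvectors $|i\rangle$.
$\nu_L=\sum_i\langle i|\sigma|i\rangle\delta_{l_i}$: the Born measure.
$D$: the Umegaki relative entropy. $\langle A,B\rangle=\tr AB$.

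\textbf{Exponents:} $s=\alpha/(\alpha-1)$ and $r=\alpha/z$.
$\|f\|_{s,\omega}=(\int f^s\,d\omega)^{1/s}$, read as
$\exp\int\log f\,d\omega$ at $s=0$.

\textbf{Lyapunov operator:} $\cL_X(Y)=\frac12(XY+YX)$, so that
$\langle Y,\cL_XY\rangle=\tr XY^2$ for Hermitian $Y$. For $X>0$ its inverse
$Y\mapsto\int_0^\infty e^{-uX/2}Ye^{-uX/2}\,du$ preserves positivity.

\section{The DRO framework}\label{sec:framework}

\subsection{Divergences and classicalization}

For $\alpha\in(0,\infty)\setminus\{1\}$ and $z>0$, the $\alpha$-$z$
divergence \cite{AD} is
\[
D_{\alpha,z}=\frac{\log Q_{\alpha,z}}{\alpha-1},\qquad
Q_{\alpha,z}(\rho\|\sigma)=
\tr\bigl(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}
\sigma^{\frac{1-\alpha}{2z}}\bigr)^z .
\]
The sandwiched family is $z=\alpha$ and the Petz family is $z=1$. By the
Araki--Lieb--Thirring inequality \cite{Ara},
\begin{equation}\label{eq:alt}
z\mapsto Q_{\alpha,z}(\rho\|\sigma)\quad\text{is nonincreasing.}
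\end{equation}
Its limit $Q_{\alpha,\infty}$ equals
$\tr\exp(\alpha\log\rho+(1-\alpha)\log\sigma)$ when $\rho>0$. Each
$D_{\alpha,z}$ is nonnegative on states and vanishes only at $\rho=\sigma$.
For $\alpha<1$ this is H\"older's inequality with its equality case, and for
$\alpha>1$ it follows from $D_{\alpha,z}\ge D_{\alpha,\infty}\ge D$.

For a probability measure $\omega$ on $[l_1,l_n]$, let $V^{\cl}(q;\omega)$ be
the supremum of $\int\ell\,dP$ over the probability measures $P$ on
$[l_1,l_n]$ with classical R\'enyi divergence
$D^{\cl}_\alpha(P\|\omega)\le q$. A \emph{reverse} ball of order $\beta$ is
defined by $D_{\beta,z}(\sigma\|\rho)\le q$, and its classical counterpart by
$D^{\cl}_\beta(\omega\|P)\le q$.

\begin{definition}[Classicalization]
A pair $(\sigma,L)$ \textbf{classicalizes} if there is a probability measure
$\omega$ on $[l_1,l_n]$ with $V(q)=V^{\cl}(q;\omega)$ for all $q\ge0$. A
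divergence \textbf{classicalizes in dimension $n$} if every pair on
$\mathbb C^n$ with $\sigma>0$ does.
\end{definition}

This is the property established in \cite{RB}. The Hellinger normalization
used there changes the budget by the same monotone map on both sides.

\subsection{The transform criterion}

For a R\'enyi divergence $(\log Q)/(\alpha-1)$, put
$N(\rho)=Q(\rho\|\sigma)^{1/\alpha}$. To a reverse ball of order $\beta\ge1$
we assign the order $\alpha=1-\beta\le0$ and the function
$N(\rho)=e^{-D_{\beta,z}(\sigma\|\rho)}$, with $D_{1,z}=D$. Extend $N$ to the
positive cone by homogeneity of degree one. For $\alpha>1$ the balls are the
sets of states $\{N\le\kappa\}$, $\kappa\ge1$. For $\alpha<1$ they are
$\{N\ge\kappa\}$, $0<\kappa\le1$. Define
\[
M(X)=\sup_\rho\frac{(\tr X\rho)_+}{N(\rho)}\quad(\alpha>1),\qquad
M(X)=\inf_\rho\frac{\tr X\rho}{N(\rho)}\quad(\alpha<1,\ X>0).
\]
For $\alpha>0$, optimizing over the scale of $\rho$ gives
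\begin{equation}\label{eq:psi}
\Psi(X):=M(X)^s=\sup_{\rho\ge0}\Phi(\rho),\qquad
\Phi(\rho):=s\tr X\rho-(s-1)N(\rho)^\alpha .
\end{equation}

\begin{lemma}[Transform criterion]\label{lem:criterion}
Let $\alpha\ne1$. If $(\sigma,L)$ classicalizes with measure $\omega$, then
$\omega$ has mean $\tr L\sigma$ and
\begin{equation}\label{eq:criterion}
\begin{aligned}
M(L-cI)&=\|(\ell-c)_+\|_{s,\omega}&&(c\in\mathbb R)&&\text{if }\alpha>1,\\
M(cI-L)&=\|c-\ell\|_{s,\omega}&&(c>l_n)&&\text{if }\alpha<1.
\end{aligned}
\end{equation}
The converse holds if $N$ is convex $(\alpha>1)$ or concave $(\alpha<1)$. In
that case, for $\kappa\ne1$, the value is
$\inf_c\{c+\kappa M(L-cI)\}$ or $\inf_{c>l_n}\{c-\kappa M(cI-L)\}$,
respectively.
\end{lemma}

See Appendix~A for the proof. For $0<\alpha<1$, concavity of $N$ follows from
that of $N^\alpha$, by homogeneity.

\section{Classicalization for $\alpha$-$z$ divergences}\label{sec:az}

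\subsection{The classification theorems}

\begin{theorem}[Classification]\label{thm:main}
Let $\alpha\in(0,\infty)\setminus\{1\}$ and $z\in(0,\infty]$.
\begin{enumerate}
\item[(i)] $D_{\alpha,z}$ classicalizes in every dimension if and only if
$z=\alpha\ge\frac12$ or $(\alpha,z)=(\frac12,1)$. In the latter case the
measure is
\begin{equation}\label{eq:midpoint}
\omega=\sum_{i,j}\bigl|\langle i|\sigma^{1/2}|j\rangle\bigr|^2\,
\delta_{(l_i+l_j)/2}.
\end{equation}
\item[(ii)] $D_{\alpha,z}$ classicalizes in dimension two if and only if
$(\alpha,z)$ is as in (i) or $(\alpha,z)=(2,1)$. The divergence $D_{2,1}$ does
not classicalize in dimension three.
\end{enumerate}
\end{theorem}

Reverse balls of order $\beta\in(0,1)$ are covered by this theorem, since
$Q_{\beta,z}(\sigma\|\rho)=Q_{1-\beta,z}(\rho\|\sigma)$. For $\beta>1$, the
range in the next theorem contains every $D_{\beta,z}$ that satisfies data
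processing \cite{Zha}.

\begin{theorem}[Reverse balls]\label{thm:reverse}
Let $\beta>1$. The reverse balls of $D_{\beta,\beta-1}$ classicalize in every
dimension. Those of $D_{\beta,z}$ with $\beta-1<z\le\infty$, and those of the
relative entropy, do not classicalize in dimension two.
\end{theorem}

\subsection{Two transform identities}

\begin{proposition}[Order $\frac12$]\label{prop:half}
The Petz divergence $D_{1/2,1}$ classicalizes in every dimension, with the
measure \eqref{eq:midpoint}. The geometric divergence of order $\frac12$,
given by $Q=\tr\sigma(\sigma^{-1/2}\rho\sigma^{-1/2})^{1/2}$, also
classicalizes in every dimension.
\end{proposition}

\begin{proof}
Here $s=-1$, and both functions $Q$ are concave in $\rho$. For $Z>0$ and
$S\ge0$,
\begin{equation}\label{eq:lyap}
\sup_{Y\ge0}\{2\tr SY-\tr ZY^2\}=\langle S,\cL_Z^{-1}S\rangle,
\end{equation}
because the unconstrained maximizer $\cL_Z^{-1}S$ is positive. In the Petz
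case put $\rho=Y^2$. Then
\[
\Psi(cI-L)=\langle\sigma^{1/2},\cL_{cI-L}^{-1}\sigma^{1/2}\rangle
=\sum_{i,j}\frac{|\langle i|\sigma^{1/2}|j\rangle|^2}{c-(l_i+l_j)/2}.
\]
The measure \eqref{eq:midpoint} has mass $1$ and mean $\tr L\sigma$, so
Lemma~\ref{lem:criterion} applies.

In the geometric case put $\rho=\sigma^{1/2}Y^2\sigma^{1/2}$,
$\mathcal A=\cL_\sigma$ and $\mathcal B=\cL_{\sigma^{1/2}L\sigma^{1/2}}$. Then
$\mathcal AI=\sigma$ and $l_1\mathcal A\le\mathcal B\le l_n\mathcal A$. By
\eqref{eq:lyap},
$\Psi(cI-L)=\langle\sigma,(c\mathcal A-\mathcal B)^{-1}\sigma\rangle
=\int(c-\ell)^{-1}d\omega$, where $\omega$ is the spectral measure of
$\mathcal A^{-1/2}\mathcal B\mathcal A^{-1/2}$ in the unit vector
$\mathcal A^{1/2}I$. It is carried by $[l_1,l_n]$ and has mean
$\langle I,\mathcal BI\rangle=\tr L\sigma$.
\end{proof}

For the second identity we use Hein\"avaara's theorem \cite[Thm.~1.3]{Hei}
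with the test functions $x_+^s$. It gives, for Hermitian $A,B$, a positive
measure $\mu_{A,B}$ on $\mathbb R^2\setminus\{0\}$ such that
\begin{equation}\label{eq:hei}
\tr(uA+vB)_+^s=s(s+1)\int(ux_1+vx_2)_+^s\,d\mu_{A,B}(x)
\qquad(u,v\in\mathbb R,\ s>0).
\end{equation}

\begin{proposition}[The reverse line]\label{prop:reverse}
For $\beta>1$, the reverse balls of $D_{\beta,\beta-1}$ classicalize in every
dimension.
\end{proposition}

\begin{proof}
Now $\alpha=1-\beta<0$ and $s\in(0,1)$. Put $B=\sigma^{1/s}$,
$A=B^{1/2}LB^{1/2}$ and $Y=B^{-1/2}\rho B^{-1/2}$, so that
$N(\rho)=(\tr Y^\alpha)^{1/\alpha}$. For $Z>0$, von Neumann's trace inequality
and the reverse H\"older inequality give
$\tr ZY\ge(\tr Z^s)^{1/s}(\tr Y^\alpha)^{1/\alpha}$, with equality at
$Y=Z^{s-1}$. Hence $N$ is concave, being an infimum of linear functions, and
$M(cI-L)^s=\tr(cB-A)^s$.

Apply \eqref{eq:hei} to the negative semidefinite matrices $-B$, $l_1B-A$ and
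$A-l_nB$. This shows that $x_2>0$ and $x_1/x_2\in[l_1,l_n]$ almost everywhere.
Let $\omega$ be the image of $s(s+1)x_2^s\mu_{A,B}$ under $x\mapsto x_1/x_2$.
Its mass is $\tr B^s=1$, and $\tr(cB-A)^s=\int(c-\ell)^sd\omega$ for $c>l_n$.
Expanding as $c\to\infty$ gives the mean $\tr B^{s-1}A=\tr L\sigma$. Conclude
by Lemma~\ref{lem:criterion}.
\end{proof}

\subsection{The Petz divergence of order $2$}

At $(\alpha,z)=(2,1)$ we have
$\Psi(X)=\max_{\rho\ge0}\{2\tr X\rho-\tr\sigma^{-1}\rho^2\}$, and $N$ is a
norm. Put $\cJ=\cL_{\sigma^{-1}}^{-1}$. If $\sigma=\diag(p_i)$, then $\cJ$
multiplies the $(i,j)$ entry by $2p_ip_j/(p_i+p_j)$; in particular
$\cJ I=\sigma$. The unique maximizer $\rho=\rho(c)$ for $X=L-cI$ is
characterized by
\begin{equation}\label{eq:kkt}
\rho=\cJ(L-cI+\Lambda),\qquad \rho\ge0,\quad\Lambda\ge0,\quad\rho\Lambda=0 .
\end{equation}
The function $\pi(c):=\tr\rho(c)=-\frac12\frac{d}{dc}\Psi(L-cI)$ is continuous
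and nonincreasing. Identity \eqref{eq:criterion} amounts to
$\pi(c)=\int(\ell-c)_+d\omega$, so we must decide whether $\pi$ is convex.

\begin{lemma}[Curvature at corank one]\label{lem:curv}
Let $\sigma,L$ be real symmetric. Suppose that \eqref{eq:kkt} holds at some $c$
with $\Lambda=vv^T$, where $v\ne0$ is real and spans $\ker\rho$. There is a
unique real vector $w$ with
\[
\rho w=Rv,\qquad R:=\sigma-\cJ(wv^T+vw^T).
\]
The function $\pi$ is smooth near $c$, with $\pi'(c)=-\tr R$ and
$\pi''(c)=6\,w^TRw$.
\end{lemma}

\begin{proof}
The Jacobian in $v$ of the equation $\cJ(L-cI+vv^T)v=0$ is
$h\mapsto\rho h+\cJ(H)v$, where $H=hv^T+vh^T$. It is invertible because its
quadratic form is $h^T\rho h+\frac12\langle H,\cJ H\rangle>0$. So $w$ is
unique, and the equation has a smooth local solution $v(c)$ with $v'=w$. The
matrix $\cJ(L-cI+vv^T)$ keeps one zero eigenvalue and $n-1$ positive ones
along this curve, and therefore equals $\rho(c)$. Differentiating gives
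\[
\rho'=-R,\qquad \rho''=\cJ(v''v^T+vv''^T+2ww^T),\qquad
\rho''v=2Rw-\rho v''.
\]
Pair $\rho''$ with $I=\cJ^{-1}R+wv^T+vw^T$ and use $\rho w=Rv$:
\[
\tr\rho''=2v''^TRv+2w^TRw+2w^T(2Rw-\rho v'')=6\,w^TRw.\qedhere
\]
\end{proof}

\begin{proposition}[Qubits and qutrits]\label{prop:two}
$D_{2,1}$ classicalizes in dimension two and does not classicalize in
dimension three.
\end{proposition}

\begin{proof}
\textbf{Case (i), $n=2$.} We may take $\sigma,L$ real and $l_1<l_2$. Put
$\bar l=\tr L\sigma$. The set of $c$ with $\cJ(L)-c\sigma\ge0$ is a half-line
$(-\infty,c_0]$. Here $c_0\ge l_1$ because $\cJ$ preserves positivity, and
$c_0\le\bar l<l_2$ by taking traces. From \eqref{eq:kkt},
\begin{equation}\label{eq:pi}
\pi(c)=\bar l-c+\tr\sigma\Lambda\ \ge\ (\bar l-c)_+,
\end{equation}
with equality for $c\le c_0$ and for $c\ge l_2$.

For $c_0<c<l_2$ both $\rho$ and $\Lambda$ are nonzero, so
Lemma~\ref{lem:curv} applies. Choose a real orthonormal basis in which
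$v=(0,b)$, $b>0$, and write $T=\sigma^{-1}$. From $\rho w=Rv$ we get
$R_{22}=0$ and $b\,w_1R_{12}=w^T\rho w\ge0$. Hence $R_{11}=-\pi'\ge0$. The
diagonal entries of $\cL_TR=I-wv^T-vw^T$ read
\[
T_{11}R_{11}+T_{12}R_{12}=1,\qquad T_{12}R_{12}=1-2bw_2,
\]
so $2bw_2=T_{11}R_{11}\ge0$. It follows that
$\pi''/6=R_{11}w_1^2+2w_2w_1R_{12}\ge0$.

By \eqref{eq:pi} the slope of $\pi$ cannot drop at $c_0$ or at $l_2$, so $\pi$
is convex on $\mathbb R$. Its distributional second derivative is a
probability measure $\omega$ on $[c_0,l_2]$ with mean $\bar l$ and
$\pi(c)=\int(\ell-c)_+d\omega$. Lemma~\ref{lem:criterion} applies.

\textbf{Case (ii), $n=3$.} It suffices to find $\sigma,v,w$ such that
$R=\sigma-\cJ(wv^T+vw^T)$ satisfies
\begin{equation}\label{eq:three}
v^TRv=0,\qquad w^TRv>0,\qquad w^TRw<0 .
\end{equation}
Indeed, let $u=Rv$ and let $\Pi$ be the projection onto $\{v,w\}^\perp$. Then
$\rho=uu^T/(w^Tu)+\Pi$ is positive, its kernel is spanned by $v$, and
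$\rho w=Rv$. For $L=\cJ^{-1}\rho-vv^T$, Lemma~\ref{lem:curv} gives
$\pi''(0)<0$, which rules out \eqref{eq:criterion}.

Conditions \eqref{eq:three} are invariant under scaling of $\sigma$, so we
ignore its trace. Take
\[
\sigma=\diag(1,3,\eta^5),\qquad v=(1,1,1),\qquad
w=\lambda\bigl(\tfrac15,\tfrac13,\eta^{-2}\bigr),\qquad\eta\downarrow0 .
\]
Then $v^TRv=4+\eta^5-\lambda(4+O(\eta^3))$, which vanishes for some
$\lambda=1+O(\eta^3)$. For this $\lambda$, the upper left $2\times2$ block of
$R$ is
$\bigl(\begin{smallmatrix}3/5&-4/5\\-4/5&1\end{smallmatrix}\bigr)+O(\eta^3)$,
the entries $R_{13},R_{23}$ are $O(\eta^3)$, and
$R_{33}=\eta^5-2\lambda\eta^3$. Therefore $w^TRv=\frac2{75}+O(\eta)$ and
$w^TRw=-2/\eta+O(1)$, and \eqref{eq:three} holds for small $\eta$.
\end{proof}

\section{The obstructions}\label{sec:obstructions}

Throughout this section $n=2$.

\subsection{Tools: nearly commuting pairs}

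For $a\in(0,1)$, put $y=a\,t_+^{s-1}$ and
\begin{align}
W(t)&=\frac t{1-t}+\frac1{1-y}-\frac r{1-y^r}+\frac r{1-a^{r/s}},\notag\\
\Delta_{r,a}(t)&=s\,\frac{1-a\,t_+^s}{W(t)}-(1-a)(1-t_+^s),\label{eq:delta}\\
G_t(\ell)&=\frac{1-\ell+\ell\,t_+^s-(1-\ell+\ell t)_+^s}{\ell(1-\ell)}.\notag
\end{align}
Here $t<1$, and also $t>0$ if $\alpha<1$. The kernel $G_t$ extends
continuously to $\ell\in[0,1]$, with
\begin{equation}\label{eq:G1}
G_t(1)=1-t_+^s-s\,t_+^{s-1}(1-t).
\end{equation}
For $0<t<1$ it is strictly positive on $[0,1]$, by strict convexity of $x^s$.

\begin{lemma}[Infinitesimal criterion]\label{lem:inf}
Assume that $\alpha>1$ and $r\ge1$, or that $0<\alpha<1$ and $0<r\le1$. If
$D_{\alpha,z}$ classicalizes in dimension two, then for every $a\in(0,1)$
there is a finite positive measure $\mu_{r,a}$ on $[0,1]$ with
\begin{equation}\label{eq:inf}
\Delta_{r,a}(t)=\int G_t\,d\mu_{r,a}.
\end{equation}
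For $\alpha>1$ this holds for all $t<1$. For $\alpha<1$ it holds on
$\mathbb C\setminus(-\infty,0]$, with principal powers and
$y^r=a^rt^{r(s-1)}$; in particular $\Delta_{r,a}$ has no pole there.
\end{lemma}

\begin{proof}
Let $\sigma_0=\diag(p_1,p_2)$ with $p_2/p_1=a$, and let $\sigma_\epsilon$ be
its conjugate by the plane rotation of angle $\epsilon$. Fix $X=\diag(1,t)$
with $t<1$. If $\alpha<1$, take $t$ close to $1$. In both cases $y<1$. Write
$\Psi_\epsilon,\Phi_\epsilon$ for the functions \eqref{eq:psi} of
$\sigma_\epsilon$.

\textbf{Step 1 --- Localization.} By \eqref{eq:alt}, $\Phi_0$ is at most the
corresponding sandwiched objective, with equality at diagonal $\rho$. The
sandwiched objective is strictly concave and invariant under conjugation by
$\diag(1,-1)$. Its unique maximizer is therefore diagonal, and scalar
optimization gives $\rho_0=p_1\diag(1,y)$. So $\rho_0$ is also the unique
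maximizer of $\Phi_0$, with value $p_1(1+at_+^s)$. The functions
$\Phi_\epsilon$ are jointly continuous, and uniformly coercive because
$\Phi_\epsilon(\rho)\le s\tr X\rho-(s-1)(\tr\rho)^\alpha$. Hence their
maximizers tend to $\rho_0$.

\textbf{Step 2 --- Expansion.} Let $\rho$ near $\rho_0$ have eigenvalues
$\lambda_1>\lambda_2\ge0$ and top eigenvector $(\sqrt{1-|\zeta|^2},\zeta)$.
Then
\[
\tr X\rho=\lambda_1+t\lambda_2-(1-t)(\lambda_1-\lambda_2)|\zeta|^2 .
\]
We have $Q_{\alpha,z}=\xi_1^z+\xi_2^z$, where $\xi_1,\xi_2$ are the eigenvalues
of $\rho^r\sigma_\epsilon^{-r/s}$. Their product does not depend on
$(\zeta,\epsilon)$, and their sum is
\[
\sum_i\lambda_i^rp_i^{-r/s}
+(\lambda_1^r-\lambda_2^r)(p_2^{-r/s}-p_1^{-r/s})\,
\bigl|\zeta\cos\epsilon-\sqrt{1-|\zeta|^2}\sin\epsilon\bigr|^2 .
\]
At fixed product, the derivative of $\xi_1^z+\xi_2^z$ with respect to the sum
is $z(\xi_1^z-\xi_2^z)/(\xi_1-\xi_2)$. This is continuous at
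$(\rho_0,\sigma_0)$, where $\xi_1^z=p_1$ and $\xi_2^z=p_1at_+^s$, even when
$\xi_2=0$. Since $(s-1)z=s/r$, the mean value theorem gives, as
$(\rho,\epsilon)\to(\rho_0,0)$,
\[
\Phi_\epsilon(\rho)=\Phi_0(\diag(\lambda_1,\lambda_2))
-s\mathsf A|\zeta-\epsilon|^2-s\mathsf B|\zeta|^2+o(|\zeta|^2+\epsilon^2),
\]
where
\[
\mathsf A=\frac{p_1(1-at_+^s)}r\,
\frac{(1-y^r)(a^{-r/s}-1)}{1-y^ra^{-r/s}},\qquad
\mathsf B=p_1(1-t)(1-y).
\]
We have $s(\mathsf A+\mathsf B)>0$. For $\alpha>1$ both terms are positive.
For $\alpha<1$, as $t\to1$, $s\mathsf A$ has a positive limit and
$\mathsf B\to0$. The first term of the expansion is largest at $\rho_0$, and
the quadratic part is largest at
$\zeta=\epsilon\mathsf A/(\mathsf A+\mathsf B)$. Using $ty=at_+^s$, partial
fractions give $p_1(1-at_+^s)(\mathsf A^{-1}+\mathsf B^{-1})=W(t)$. Hence
\[
\Psi_\epsilon(X)=p_1(1+at_+^s)
-p_1\epsilon^2\,s\,\frac{1-at_+^s}{W(t)}+o(\epsilon^2).
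\]
Since $\tr\sigma_\epsilon X_+^s=p_1(1+at_+^s)-p_1(1-a)(1-t_+^s)\sin^2\epsilon$,
we obtain
\begin{equation}\label{eq:deficit}
\tr\sigma_\epsilon X_+^s-\Psi_\epsilon(X)
=p_1\epsilon^2\Delta_{r,a}(t)+o(\epsilon^2).
\end{equation}

\textbf{Step 3 --- The limiting measure.} Apply Lemma~\ref{lem:criterion} to
$L=\diag(0,1)$ if $\alpha<1$. If $\alpha>1$, apply it to $L=\diag(0,-1)$ and
reflect the measure. By homogeneity we get a probability measure
$\omega_\epsilon$ on $[0,1]$, independent of $t$, with mean
$(\sigma_\epsilon)_{22}$ and
$\Psi_\epsilon(X)=\int(1-\ell+\ell t)_+^s\,d\omega_\epsilon$. The left side of
\eqref{eq:deficit} is therefore $\int G_t\,\ell(1-\ell)\,d\omega_\epsilon$.

Taking one admissible $t\in(0,1)$ shows that the measures
$\ell(1-\ell)\omega_\epsilon/(p_1\epsilon^2)$ have bounded mass. Any weak
limit point satisfies \eqref{eq:inf} for all the values of $t$ considered. For
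$\alpha<1$ the right side is holomorphic on the slit plane and the left side
is meromorphic, so the identity extends.
\end{proof}

\subsection{Tools: nearly pure states}

Put $\sigma^\eta=\diag(1-\eta,\eta)$ and
$L_0=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$. For $r\ne0$ and
$0<\tau<1$, define
\[
N_r^\circ(\rho)=\bigl((\rho^r)_{11}\bigr)^{1/r},\qquad
M_r^\circ(\tau)=\inf_{\rho>0}\frac{\tr(I-\tau L_0)\rho}{N_r^\circ(\rho)} .
\]
For $0<\alpha<1$ and $z<\infty$, the function $N$ of $\sigma^\eta$ tends to
$N_{\alpha/z}^\circ$ uniformly on states as $\eta\to0$. Consequently
$M(I-\tau L_0)\to M^\circ_{\alpha/z}(\tau)$.

\begin{lemma}[Pure-state asymptotics]\label{lem:pure}
(i) For $0<r<\frac12$ there is $C>0$ such that, as $\tau\downarrow0$,
\[
1-r\tau^2-o(\tau^2)\ \le\ M_r^\circ(\tau)\ \le\
1-r\tau^2-C\tau^{2/(1-r)}+O(\tau^4).
\]
(ii) For $-1<r<0$, we have $M_r^\circ(\tau)<1$ for every $\tau\in(0,1)$.
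\end{lemma}

\begin{proof}
Scale $\rho$ to have eigenvalues $1$ and $\delta\in(0,1]$. With the best
choice of phase, its top eigenvector is $(\cos\theta,\sin\theta)$,
$0\le\theta\le\pi/2$. The ratio to be minimized is
\[
f(\theta,\delta)=
\frac{1+\delta-\tau(1-\delta)\sin2\theta}{(1-(1-\delta^r)\sin^2\theta)^{1/r}} .
\]
(i) If $f\le1$, then $\delta+(1-\delta^r)\sin^2\theta\le\tau\sin2\theta$. Thus
$\delta\le\tau$ and $\theta=O(\tau)$, and
$f\ge1-2\tau\theta+\theta^2/r-o(\tau^2)$. This gives the lower bound. For the
upper bound take $\theta=r\tau$ and $\delta=\theta^{2/(1-r)}$. Then
$\delta^r\theta^2=\delta$, and $f=1-r\tau^2-(1/r-1)\delta+O(\tau^4)$.

(ii) Take $\theta=\delta^b$ with $|r|<b<1$. As $\delta\to0$, both $\delta$ and
$\delta^r\theta^2$ are $o(\theta)$, so $f=1-2\tau\theta+o(\theta)<1$.
\end{proof}

\subsection{Proof of the classification theorems}

The positive statements are \cite[Thm.~4.1]{RB} and
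Propositions~\ref{prop:half}--\ref{prop:two}. The last of these also gives the
qutrit counterexample. In each step below we assume classicalization in
dimension two. Step~2 concludes that $(\alpha,z)=(2,1)$, and every other step
ends in a contradiction. Let $\rho_+$ be the projection onto $(1,1)/\sqrt2$.

\emph{Step 1 ($\alpha>1$, $\alpha<z\le\infty$).} Take $\sigma=\diag(p_1,p_2)$
and $L=\diag(1,0)$. Since $\omega$ has mean $p_1$ on $[0,1]$, we have
$M(L)=\|\ell\|_{s,\omega}\le p_1^{1/s}$. But for finite $z$ we have $r<1$, and
\[
p_1^{-1/s}\,\frac{\tr L\rho_+}{N(\rho_+)}
=\frac{2^{1/r-1}}{(1+(p_1/p_2)^{r/s})^{1/r}}>1
\]
for small $p_1$. By \eqref{eq:alt}, the same example works for $z=\infty$.

\emph{Step 2 ($\alpha>1$, $z<\alpha$).} Now $r>1$. We compare with the
sandwiched divergence at a different eigenvalue ratio. Put
\[
k=\frac{r\,a^{r/s}}{1-a^{r/s}},\qquad
a'=\Bigl(\frac k{1+k}\Bigr)^s,\qquad W_0(t)=\frac1{1-t}+k .
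\]
The function $W$ for the parameters $(1,a')$ is $W_0$, and for $(r,a)$ it is
\begin{equation}\label{eq:WW}
W=W_0+\frac y{1-y}-\frac{r\,y^r}{1-y^r}.
\end{equation}
The measure $\mu_{1,a'}$ exists by \cite[Thm.~4.1]{RB} and
Lemma~\ref{lem:inf}. For $t<0$ we have $y=0$ and $G_t(1)=1$, so the signed
measure $\chi=\mu_{r,a}-\mu_{1,a'}-(a-a')\delta_1$ satisfies
$\int G_t\,d\chi=0$ for all $t<0$.

This forces $\chi=0$. Indeed, with $u=1/(1-t)\in(0,1)$,
\[
u^sG_t(\ell)=\frac{(1-\ell)u^s-(u-\ell)_+^s}{\ell(1-\ell)}\in[0,s].
\]
Integrating against $(1-u)^j\,du$, $j=0,1,\dots$, gives
$\int\ell^{-1}(1-(1-\ell)^{s+j})\,d\chi=0$. Subtracting consecutive identities
gives $\int(1-\ell)^{s+j}d\chi=0$ for all $j$. By density of polynomials,
$\chi$ is a multiple of $\delta_1$, and the multiple is zero since $G_t(1)=1$.

Now evaluate $\int G_t\,d\chi=0$ at $0<t<1$. By \eqref{eq:delta} and
\eqref{eq:G1},
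\[
\frac{1-at^s}{W(t)}-\frac{1-a't^s}{W_0(t)}=-(a-a')\,t^{s-1}(1-t).
\]
Divide by $t^{s-1}$ and let $t\downarrow0$. Since $r>1$, \eqref{eq:WW} gives
$W-W_0\sim at^{s-1}$. Hence $a-a'=a/(1+k)^2$, that is,
\[
a\,\frac{k(2+k)}{(1+k)^2}=\Bigl(\frac k{1+k}\Bigr)^s
\qquad\text{for all }a\in(0,1).
\]
As $a\to0$, this says $2a\sim k^{s-1}\sim r^{s-1}a^{r/\alpha}$. Thus
$r=\alpha$, so $z=1$, and $\alpha^{1/(\alpha-1)}=2$. By strict convexity the
equation $\alpha=2^{\alpha-1}$ has only the roots $1$ and $2$. So
$(\alpha,z)=(2,1)$.

\emph{Step 3 ($\alpha<1$, $z<\alpha$).} Take $\sigma^\eta$ and $L=\diag(0,1)$.
The measure has mean $\eta$ on $[0,1]$, so it tends to $\delta_0$, and
$M(I-\tau L)\to1$ for $0<\tau<1$. Testing with $\rho_+$ gives
$1\le2^{1/r}(1-\tau/2)$. Since $r>1$, this is false for $\tau$ near $1$.

\emph{Step 4 ($\alpha<\frac12$, $\alpha\le z<\infty$).} Put $p=-s\in(0,1)$ and
$\tau=1-t\in(0,1)$. As $a\to0$, we have $W\to1/\tau-r>0$. By \eqref{eq:inf}
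the masses of $\mu_{r,a}$ stay bounded, and a weak limit point $\mu\ge0$
satisfies
\[
(1-\tau)^{-p}-1-\frac{p\tau}{1-r\tau}
=\sum_{j\ge2}c_j\tau^j\int(1+\ell+\dots+\ell^{j-2})\,d\mu,
\qquad c_j=\frac{p(p+1)\cdots(p+j-1)}{j!}.
\]
With $d_j=pr^{j-1}/c_j$, comparing coefficients gives
$d_j-d_{j+1}=\int\ell^{j-1}d\mu$ for $j\ge1$. Here
\[
d_1=1,\qquad d_2=\frac{2r}{p+1},\qquad d_3=\frac{6r^2}{(p+1)(p+2)} .
\]
If $r=1$, then $\mu$ has negative mass $d_1-d_2$. If $r<1$, then $d_j\to0$, so
$d_j=\int\ell^{j-1}(1-\ell)^{-1}d\mu$. Cauchy--Schwarz gives
$d_2^2\le d_1d_3$, which is equivalent to $p\ge1$.

\emph{Step 5 ($\frac12<\alpha<1$, $\alpha<z<\infty$).} The point
$t_0=e^{2\pi i(1-\alpha)}$ lies in the open upper half-plane. Since $0<r<1$,
\[
t_0^{s-1}=1,\qquad t_0^{r(s-1)}=e^{-2\pi ir}\ne1,\qquad
t_0^s=e^{-2\pi i\alpha}\ne1 .
\]
As $a\to1$, the constant $C_a=r/(1-a^{r/s})$ diverges. On a small disc around
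$t_0$, the holomorphic functions $(1-y)W/C_a$ therefore converge uniformly to
$1-t^{s-1}$. By Hurwitz's theorem they have zeros $t_a\to t_0$. Since
$(1-y)W=1$ at the points of the disc where $y=1$, we have $W(t_a)=0$. The
numerator $1-at_a^s$ tends to $1-t_0^s\ne0$. So $\Delta_{r,a}$ has a pole at
$t_a$, contrary to Lemma~\ref{lem:inf}.

\emph{Step 6 ($\alpha=\frac12$, $\frac12<z<1$).} For $s=-1$, identity
\eqref{eq:inf} reads
\[
\frac{a-t}{(1-t)^2\,W(t)}+\frac{1-a}{1-t}
=\int\frac{d\mu_{r,a}(\ell)}{1-\ell+\ell t}.
\]
The right side has nonpositive imaginary part in the upper half-plane. Let
$t\to-1$ in that half-plane. Then $W(t)$ tends to a real number minus
$r/(1-a^re^{-2\pi ir})$. For $\frac12<r<1$ this limit has negative imaginary
part, so the limit of the left side has positive imaginary part.

\emph{Step 7 ($\alpha=\frac12$, $1<z<\infty$).} Let $\omega_\eta$ be the
measure of $(\sigma^\eta,L_0)$. We first show that its odd moments vanish. For
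$X=I$, the objective $\Phi$ lies below the sandwiched objective and touches it
at $\sigma^\eta$. That point is the unique maximizer of the latter, and the
Hessian there is negative definite. The same therefore holds for $\Phi$. By
the implicit function theorem, $\tau\mapsto\Psi(I-\tau L_0)$ is smooth near
$0$. It is even, by conjugation with $\diag(1,-1)$, and it equals
$\int(1-\tau\ell)^{-1}d\omega_\eta$ for $0\le\tau<1$. So the odd moments
vanish.

A weak limit point $\omega$ as $\eta\to0$ has the same property. Hence
$M_r^\circ(\tau)=\|1-\tau\ell\|_{-1,\omega}=1-b\tau^2+O(\tau^4)$ for some $b$.
Since $0<r<\frac12$, we have $2<2/(1-r)<4$. Lemma~\ref{lem:pure}(i) first
gives $b=r$, and its upper bound then gives a contradiction.

\emph{Step 8 ($0<\alpha<1$ with $z=\infty$, and the reverse balls).} In these
remaining cases the function $N=N_\eta$ of $\sigma^\eta$ has two properties as
$\eta\to0$:
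\begin{enumerate}
\item[(a)] for every $r\in(0,\frac12)$, $N_\eta\le N_r^\circ+o(1)$ uniformly on
states;
\item[(b)] for some $r\in(-1,0)$, $\liminf N_\eta(\rho)\ge N_r^\circ(\rho)$
for every $\rho>0$.
\end{enumerate}
For $z=\infty$ and $0<\alpha<1$, (a) follows from \eqref{eq:alt}. The bound
$\tr e^H\ge e^{H_{11}}$ and Jensen's inequality give
$\liminf N_\eta\ge e^{(\log\rho)_{11}}\ge N^\circ_{-1/2}$, which is (b). For
reverse balls, (a) follows from $D_{\beta,z}\ge D\ge D_{1-r,1}$. Property (b)
holds with $r=(1-\beta)/z$ when $\beta>1$ and $\beta-1<z<\infty$. It extends
to $z=\infty$ and to $D$, since these divergences are smaller.

Let $\omega$ be a weak limit point of the measures of $(\sigma^\eta,L_0)$, and
put $m(\tau)=\|1-\tau\ell\|_{s,\omega}$. By (a) and Lemma~\ref{lem:pure}(i),
with $r$ arbitrarily small, $m(\tau)\ge1-o(\tau^2)$. By (b) and
Lemma~\ref{lem:pure}(ii), $m(\tau)<1$. On the other hand,
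\[
m(\tau)=1-\tau\!\int\!\ell\,d\omega
-\tfrac{1-s}2\,\tau^2\Var_\omega(\ell)+O(\tau^3),\qquad s<1 .
\]
So $\omega=\delta_0$ and $m\equiv1$, which contradicts $m<1$. \hfill$\square$

\section{Measured and hockey-stick divergences}\label{sec:other}

\subsection{The measured R\'enyi divergences}

Let $D^{\mathbb M}_\alpha$ be the supremum of the classical R\'enyi divergence
over all measurements. Measuring $L$ shows that
$V(q)\le V^{\cl}(q;\nu_L)$.

\begin{theorem}[Measured DRO]\label{thm:measured}
Let $\alpha\in(0,\infty)$ and $\mathcal D=D_\alpha^{\mathbb M}$.
\begin{enumerate}
\item[(i)] For every pair $(\sigma,L)$ there is $q_0>0$ such that
$V(q)=V^{\cl}(q;\nu_L)$ for $0\le q\le q_0$.
\item[(ii)] If $\alpha\le\frac12$, this equality holds for all $q\ge0$.
\item[(iii)] If $\alpha>\frac12$, then $D_\alpha^{\mathbb M}$ does not
classicalize in dimension two.
\end{enumerate}
\end{theorem}

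\begin{proof}
\textbf{Step 1 --- An equality criterion.} By \cite[Lemmas 1 and 3, Thms.~2
and 4]{BFT},
\begin{equation}\label{eq:bft}
(s-1)Q_\alpha^{\mathbb M}(\rho\|\sigma)
=\sup_{Y>0}\{s\tr\rho Y-\tr\sigma Y^s\},\qquad
D_1^{\mathbb M}(\rho\|\sigma)=\sup_{Y=Y^*}\{\tr\rho Y+1-\tr\sigma e^Y\}.
\end{equation}
The first formula extends to unnormalized $\rho$ by homogeneity. The
objective is concave in $Y$ if $\alpha\le\frac12$, and in $Y^s$ or $e^Y$
otherwise, so its stationary points are its maximizers.

For $\alpha\ne1$ put $h(x)=x^s$ and $g=h/s$ on $(0,\infty)$. For $\alpha=1$ put
$h=g=\exp$ and
$\log\Psi(X)=\sup_\rho\{\tr X\rho-D^{\mathbb M}_1(\rho\|\sigma)\}$, the
supremum being over states. In that case
$\log\Psi(\tau L)=\sup_q\{\tau V(q)-q\}$ for $\tau\ge0$. By the Gibbs
principle, a classicalizing measure then satisfies
$\Psi(\tau L)=\int e^{\tau\ell}d\omega$, which replaces \eqref{eq:criterion}.

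Let $X$ have spectrum in the domain of $g$, and let $\rho_X$ be the Fr\'echet
derivative of $g$ at $X$ in the direction $\sigma$. In an eigenbasis of $X$
its entries are $g[x_i,x_j]\sigma_{ij}$, where $g[\cdot,\cdot]$ is the divided
difference \cite[Ch.~V]{Bha}. We claim that
\begin{equation}\label{eq:loewner}
\Psi(X)\le\tr\sigma h(X),\quad\text{with equality if and only if }\rho_X\ge0 .
\end{equation}
At $\alpha=1$, shift $X$ so that $\tr\sigma e^X=1$. The inequality is
\eqref{eq:bft} at $Y=X$. The supremum defining $\Psi$ is attained, so equality
holds exactly when $X$ maximizes \eqref{eq:bft} for some admissible $\rho$.
The stationarity condition is $\rho=\rho_X$, which proves the claim.

\textbf{Step 2 --- Proof of (i).} Assume $L\notin\mathbb RI$. Let $x_\tau(\ell)$
be $1+\tau\ell$, $\tau\ell$ or $1-\tau\ell$ according as $\alpha>1$,
$\alpha=1$ or $\alpha<1$, and put $X=x_\tau(L)$. As $\tau\downarrow0$ we have
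$\rho_X\to\sigma$, so $\rho_X>0$ for small $\tau$. In the state
$\hat\rho=\rho_X/\tr\rho_X$, the law of $L$ is
$P_\tau\propto g'(x_\tau)\,\nu_L$. A function of $L$ attains the supremum in
\eqref{eq:bft} for $\hat\rho$, so the measurement of $L$ is optimal:
\[
D_\alpha^{\mathbb M}(\hat\rho\|\sigma)=D_\alpha^{\cl}(P_\tau\|\nu_L)=:q(\tau).
\]
The law $P_\tau$ is the equality case of the H\"older, Gibbs or reverse
H\"older inequality for $x_\tau$. It therefore has the largest mean in the
classical ball of radius $q(\tau)$, and $V(q(\tau))=V^{\cl}(q(\tau);\nu_L)$.
Finally, $q(\tau)$ is continuous, zero at $0$ and positive for small $\tau>0$.

\textbf{Step 3 --- Proof of (ii).} For $-1\le s<0$ the function $g$ is operator
monotone, so $\rho_X\ge0$ for all $X>0$. By \eqref{eq:loewner},
$\Psi(cI-L)=\int(c-\ell)^sd\nu_L$. The function $Q_\alpha^{\mathbb M}$ is
concave by \eqref{eq:bft}, so Lemma~\ref{lem:criterion} applies.

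\textbf{Step 4 --- Proof of (iii).} There are $x_1\ne x_2$ with
$g[x_1,x_2]^2>g'(x_1)g'(x_2)$. Take $x_1=1$ and $x_2\downarrow0$ if $|s|>1$,
and $x_1=0$ and $x_2\to-\infty$ if $\alpha=1$. Let $X=\diag(x_1,x_2)$, and let
$\sigma>0$ be close to $\rho_+$. Then $\det\rho_X<0$, so
$\Psi(X)<\tr\sigma h(X)$.

Put $L=X$ if $\alpha\ge1$ and $L=-X$ otherwise, and suppose that $(\sigma,L)$
classicalizes with measure $\omega$. For small $\tau>0$, \eqref{eq:loewner}
gives $\int h(x_\tau)\,d\omega=\int h(x_\tau)\,d\nu_L$. The two measures have
the same mean, $\nu_L$ is carried by the endpoints of $[l_1,l_2]$, and
$h(x_\tau)$ is strictly convex. Hence $\omega=\nu_L$. The transform identity
now gives $\Psi(X)=\tr\sigma h(X)$, a contradiction.
\end{proof}

\subsection{The hockey-stick R\'enyi divergences}

For states, put $E_\gamma=\tr(\rho-\gamma\sigma)_+-(1-\gamma)_+$. The
divergence $D_\alpha^{\rm HS}$ of \cite{HT} is defined by
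\[
Q_\alpha^{\rm HS}
=1+\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}E_\gamma\,d\gamma .
\]
It satisfies data processing and is classical on commuting states. At
$\alpha=1$ it is $\int_0^\infty\gamma^{-1}E_\gamma\,d\gamma=D(\rho\|\sigma)$,
by Frenkel's formula \cite{Fre,HT}.

\begin{theorem}[Hockey-stick DRO]\label{thm:hockey}
For $\alpha\in(0,\infty)$, the divergence $D_\alpha^{\rm HS}$ classicalizes in
every dimension if $\alpha=1$, and does not classicalize in dimension two
otherwise.
\end{theorem}

\begin{proof}
The case $\alpha=1$ is \cite[Thm.~4.1]{RB}. Let $\alpha\ne1$, and suppose that
$(\sigma^\eta,L_0)$ has a classicalizing measure $\omega_\eta$ on $[-1,1]$ for
every $\eta\in(0,\frac12)$. Its mean is $0$.

Fix $\eta$. As $\rho\to\sigma^\eta$, the support of $\gamma\mapsto E_\gamma$
shrinks to $\{1\}$, so $D_\alpha^{\rm HS}/D\to\alpha$. The square-root law for
the relative entropy \cite[Thm.~5.1]{RB} then gives
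$V(q)\sim\sqrt{2qv_\eta/\alpha}$ as $q\to0$, where
\[
v_\eta=\frac{2(1-2\eta)}{\log((1-\eta)/\eta)}
\]
is the Kubo--Mori variance of $L_0$. The classical expansion, recalled in
\cite[\S5.2]{RB}, is
$V^{\cl}(q;\omega_\eta)=\sqrt{2q\Var_{\omega_\eta}(\ell)/\alpha}+o(\sqrt q)$.
Hence $\Var_{\omega_\eta}(\ell)=v_\eta$.

\textbf{Case (i), $\alpha<1$.} As $\eta\to0$ we get $\omega_\eta\to\delta_0$,
so $M(cI-L_0)\to c$ for every $c>1$. We have $E_\gamma\le\gamma$ for
$\gamma\le1$ and $E_\gamma\le E_1$ for $\gamma\ge1$, whence
$Q_\alpha^{\rm HS}\ge\alpha(1-E_1)$. For $\rho_+$ one has $E_1\le1/\sqrt2$.
Testing with $\rho_+$ gives $M(cI-L_0)\le C(c-1)$ with $C$ independent of
$\eta$ and $c$. This is a contradiction for $c$ near $1$.

\textbf{Case (ii), $\alpha>1$.} Measuring in the eigenbasis of $\sigma^\eta$
gives $N(\rho)\ge\rho_{22}\,\eta^{-1/s}$. Together with $N\ge1$, this yields
$N(\rho)\ge\sqrt{\rho_{22}}\,\eta^{-1/(2s)}$. Since
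$\tr L_0\rho\le2\sqrt{\rho_{22}}$, we get $M(L_0)\le2\eta^{1/(2s)}$. Therefore
\[
v_\eta\le\int|\ell|\,d\omega_\eta=2\int\ell_+\,d\omega_\eta
\le2M(L_0)\le4\eta^{1/(2s)},
\]
which is false for small $\eta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Within the $\alpha$-$z$ family, classicalization in every dimension
characterizes the sandwiched divergence at each order $\alpha>\frac12$,
$\alpha\ne1$. The order $\frac12$ is special: there the Petz and geometric
problems become quadratic after taking a square root, and the positivity
constraint holds automatically. The Petz problem of order $2$ is also
quadratic, but the constraint is active, and it destroys the convexity of
$\pi$ in dimension three.

Our negative results concern measures on the spectral interval, as in
\cite{RB}, and exhibit particular pairs; they do not say that every
noncommuting pair fails. We have not classified the reverse balls with
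$z<\beta-1$, which lie outside the data-processing range, the geometric
divergences of general order, or the hockey-stick $f$-divergences that are
not of R\'enyi type. It would be interesting to know whether, for
$\alpha>\frac12$, the sandwiched divergence is the only additive quantum
R\'enyi divergence that satisfies data processing and classicalizes.

\section*{Appendix A. Proof of the transform criterion}

The argument is the standard duality for R\'enyi balls; compare
\cite[Lemma~1]{DN}. Regard $V$ as a function of $\kappa$. At $\kappa=1$ the
quantum and classical balls are $\{\sigma\}$ and $\{\omega\}$, so the values
agree there exactly when $\omega$ has mean $\tr L\sigma$. From the definitions,
\[
M(L-cI)=\sup_{\kappa\ge1}\frac{(V(\kappa)-c)_+}\kappa\quad(\alpha>1),\qquad
M(cI-L)=\inf_{0<\kappa\le1}\frac{c-V(\kappa)}\kappa\quad(\alpha<1).
\]
The same formulas hold in the classical problem. There $N(P)$ is the
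$\alpha$-mean of $dP_{\rm ac}/d\omega$, with $N(P)=\infty$ if $\alpha>1$ and
$P\not\ll\omega$. By the H\"older and reverse H\"older inequalities (Jensen's
inequality at $\alpha=0$), the classical function $M$ is the right side of
\eqref{eq:criterion}. Equality is attained for densities proportional to
$(\ell-c)_+^{s-1}$ and $(c-\ell)^{s-1}$, respectively. This proves necessity.

For the converse, let $\kappa\ne1$ and let $K$ be the convex set of
unnormalized $\rho\ge0$ satisfying the constraint on $N$. The function
$u\mapsto\sup\{\tr L\rho:\rho\in K,\ \tr\rho=u\}$ is concave. It is finite
near $u=1$, because $u\sigma\in K$ there, so it has a supergradient at $1$.
Hence
\[
V(\kappa)=\min_{c\in\mathbb R}\Bigl\{c+\sup_{\rho\in K}\tr(L-cI)\rho\Bigr\}.
\]
For $\alpha>1$ the inner supremum is $\kappa M(L-cI)$. For $\alpha<1$ it is
$-\kappa M(cI-L)$ when $c>l_n$, and at $c=l_n$ it is the limit from the right.
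For $c<l_n$ it is $+\infty$, because $N$ is superadditive and $K$ is therefore
stable under adding positive matrices. This gives the dual formulas of
Lemma~\ref{lem:criterion}. The argument applies equally to the cone of
positive measures on $[l_1,l_n]$, so \eqref{eq:criterion} makes the two values
equal. \hfill$\square$

\end{document}
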